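# A short proof of the global convergence and complexity of a merit function-based inexact restoration method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Bueno, Martini, Moreno, Senne, and Siqueira introduced an inexact restoration method, with optional sequential quadratic programming steps, for equality constrained minimization over a compact polytope. They assumed Lipschitz first derivatives, bounded multiplier estimates, and subproblems solved to an accuracy proportional to the step. Their main result is that, within $O(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$ iterations and evaluations, the method either finds an approximately feasible and approximately stationary point or stops at an approximate stationary point of the infeasibility. In this paper, we derive this result and the accompanying results on limit points from five short lemmas. One chain of inequalities bounds both the cost and the length of a restoration, with no positive definiteness requirement, and one argument covers both kinds of iteration and both optimality measures. The explicit iteration bound is no larger than the original ones. The evaluation bounds have the original order, with corrected per-iteration factors.

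**Key words:** Inexact Restoration, Sequential Quadratic Programming, merit functions, global convergence, complexity.

## 1 Introduction

An algorithm for constrained optimization has two goals, reducing the objective function and satisfying the constraints, and a step that serves one of them may harm the other. A global convergence theory explains why this conflict is resolved from any starting point, and a complexity theory bounds the work involved. Such theories are often adapted to new algorithms, so it is useful to know which of their ingredients are needed.

Alternating between the two goals is an idea that goes back to Rosen [15] and to Miele, Huang, and Heideman [14]. In the Inexact Restoration (IR) methods of Martínez and Pilotta [13] and Martínez [12], an iteration first reduces the infeasibility by a fixed factor and then improves optimality along the linearized constraints. Fischer and Friedlander [10] gave a simple theory based on the summability of the infeasibility. It was extended to the sharp Lagrangian merit function in [8], and complexity bounds for regularized subproblems were obtained in [9]. Stronger optimality conditions for the limit points of an IR method are studied in [5].

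Building on [8, 9], Birgin, Bueno, Martini, Moreno, Senne, and Siqueira [7] proposed an IR method that updates the multipliers and the penalty parameter inside the optimization phase and admits Sequential Quadratic Programming (SQP) steps. Their main result is stated in four parts [7, Theorems 4.1–4.4]. Its proof, the only one we know, goes through sixteen lemmas. We give a self-contained and shorter proof, based on three observations.

The first concerns the distance traveled during a restoration, which must be bounded by a multiple of the infeasibility. In [7] this takes a separate argument, using uniformly positive definite models and an additional condition on each step. We observe that the stopping test already forces every restoration step to be long. Hence the sum of the squared step lengths, which is controlled by descent, bounds both the number of steps and their total length. The mechanism is that of finite-length proofs under a Łojasiewicz inequality, such as [1], with the stopping test in place of that inequality. For a different method, Li and Milz [11] assume a displacement bound of this type and verify it under a Polyak–Łojasiewicz condition.

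The second observation is that an SQP iteration can be analyzed as an IR iteration whose restored point is the current point. If steps and optimality residuals are always measured from the center of the quadratic model, then no conversion between kinds of step is needed, and one perturbation lemma serves all the subproblems.

The third is that a shift makes the merit function monotone in the penalty parameter, so that it telescopes directly. This device is due to Bellavia, Krejić, Morini, and Rebegoldi [6, Section 3.1], who used it in an IR method for finite sums. A related normalization appears in [11]. Our remaining estimates, Lemmas 3.1 and 4.2, are condensed versions of arguments in [7].

We recover the conclusions of [7, Theorems 4.1–4.4] under the same hypotheses, with one qualification. The explicit evaluation counts printed there do not hold in general, and we prove corrected counts of the same order. All references to [7] are to the version of November 21, 2024.

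The paper is organized as follows. Section 2 analyzes a model algorithm, and Section 3 studies a single regularized step. Section 4 presents the practical method, module by module, and proves the main theorem. Section 5, which is not part of the proof, compares the statement and its constants with those of [7]. Section 6 contains final remarks.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, $P_X$ is the projection onto a non-empty closed convex set $X$, and $J_h$ is the Jacobian of $h$. The minimum of two vectors is taken componentwise.

## 2 A model algorithm

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0\ \text{ and }\ x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $\Omega=\{x\in\mathbb R^n\mid Ax=b,\ Cx\le d\}$. Multiplier estimates are taken from a set $\Lambda\subset\mathbb R^m$. The Lagrangian, the merit function, and the squared infeasibility are

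$$L(x,\lambda)=f(x)+\lambda^Th(x),\qquad \Phi(x,\lambda,\theta)=\theta L(x,\lambda)+(1-\theta)\|h(x)\|,\qquad c(x)=\tfrac12\|h(x)\|^2 .$$

**Assumption A1** *The sets $\Omega$ and $\Lambda$ are non-empty and compact. The functions $f$ and $h$ are continuously differentiable, and $\nabla f$ and $J_h$ are Lipschitz continuous on $\Omega$.*

By compactness and Taylor's formula, there are constants such that, for all $x,y\in\Omega$ and $\lambda\in\Lambda$,

$$|L(x,\lambda)|\le C_L,\qquad \|h(x)\|\le C_h,\qquad \|\lambda\|\le\bar\lambda,\qquad |f(y)-f(x)|\le C_f\|y-x\|, \tag{2}$$

$$\|h(y)-h(x)-J_h(x)(y-x)\|\le L_h\|y-x\|^2, \tag{3}$$

$$F(y)\le F(x)+\nabla F(x)^T(y-x)+L_F\|y-x\|^2 . \tag{4}$$

In (4), $F$ is either $c$, with constant $L_F=L_c$, or $L(\cdot,\lambda)$, with constant $L_F=L_L$.

In the model algorithm, the step of iteration $k$ is measured from an arbitrary point $y^k$.

**Algorithm 2.1.** Let $\alpha_\Phi>0$, $\alpha_L>0$, $\gamma\ge0$, $x^0\in\Omega$, $\lambda^0\in\Lambda$, and $\theta_0\in(0,1)$ be given. Set $k\leftarrow0$.

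**Step 1.** Compute $y^k,x^{k+1}\in\Omega$, $\lambda^{k+1}\in\Lambda$, and $\theta_{k+1}\in[0,\theta_k]$ such that

$$\Phi(x^{k+1},\lambda^{k+1},\theta_{k+1})\le\Phi(x^k,\lambda^k,\theta_{k+1})-\alpha_\Phi\|h(x^k)\|, \tag{5}$$

$$L(x^{k+1},\lambda^{k+1})\le L(x^k,\lambda^k)-\alpha_L\|x^{k+1}-y^k\|^2+\gamma\|h(x^k)\|. \tag{6}$$

**Step 2.** Increase $k$ by one and return to Step 1.

**Lemma 2.1** *Under Assumption A1, every finite or infinite sequence of iterations of Algorithm 2.1 satisfies*

$$\sum_k\|h(x^k)\|\le\bar h:=\frac{2C_L+C_h}{\alpha_\Phi}\qquad\text{and}\qquad\sum_k\|x^{k+1}-y^k\|^2\le\frac{2C_L+\gamma\bar h}{\alpha_L}. \tag{7}$$

*Proof:* For $\theta\in[0,1]$, let

$$\Psi(x,\lambda,\theta)=\Phi(x,\lambda,\theta)+\theta(C_L+C_h)=\|h(x)\|+\theta\big[L(x,\lambda)+C_L+C_h-\|h(x)\|\big].$$

The bracket is non-negative by (2). So $\Psi$ is non-decreasing in $\theta$, and its values at $\theta=0$ and $\theta=1$ show that $0\le\Psi\le2C_L+C_h$. By (5) and $\theta_{k+1}\le\theta_k$,

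$$\Psi(x^{k+1},\lambda^{k+1},\theta_{k+1})\le\Psi(x^k,\lambda^k,\theta_k)-\alpha_\Phi\|h(x^k)\|.$$

Summing this inequality gives the first bound. Summing (6) then gives the second. □

## 3 Regularized steps

Both phases of the practical method use the loop below, each with its own accuracy condition and acceptance test. The parameters $M>0$, $0<\sigma_{\min}\le\sigma_{\max}$, and $1<\tau_1\le\tau_2$ are fixed from now on.

**Algorithm 3.1.** Let a center $w\in\Omega$ and a function $F$ as in (4) be given.

**Step 1.** Choose $\sigma\in[0,\sigma_{\max}]$ and a symmetric matrix $H$ with $\|H\|\le M$.

**Step 2.** With $W=H+\sigma I$, compute a trial point $z=w+s\in\Omega$ that satisfies the accuracy condition and

$$\nabla F(w)^Ts+\tfrac12s^TWs\le0. \tag{8}$$

**Step 3.** If $z$ passes the acceptance test, return it. Otherwise, replace $\sigma$ by $\max\{\sigma_{\min},\tau\sigma\}$ for some $\tau\in[\tau_1,\tau_2]$ and go to Step 2.

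For $t>0$, define

$$\bar\sigma(t)=\max\{\sigma_{\max},\tau_2t\}\qquad\text{and}\qquad\mathcal N(t)=2+\max\{0,\lceil\log_{\tau_1}(t/\sigma_{\min})\rceil\}.$$

**Lemma 3.1** *Under Assumption A1, Algorithm 3.1 has the following properties.*

*(a) For any $a>0$, a trial point computed with $\sigma\ge M+2(L_F+a)$ satisfies $F(z)\le F(w)-a\|s\|^2$.*

*(b) If every trial point computed with $\sigma\ge t$ is accepted, then there are at most $\mathcal N(t)$ trials, and all of them have $\sigma\le\bar\sigma(t)$.*

*Proof:* By (4) and (8), $F(z)-F(w)\le\big(L_F+(M-\sigma)/2\big)\|s\|^2$, which gives (a). For (b), note that $\sigma$ is increased only when $\sigma<t$, and that $\sigma\ge\tau_1^{j-1}\sigma_{\min}$ after $j\ge1$ rejections. □

We measure the stationarity of a point $z$ with respect to a gradient $g$ by one of the residuals

$$\pi_X(z,g)=\|z-P_X(z-g)\|,\qquad \pi_{u,\omega}(z,g)=\max\big\{\|g+u\|,\ \|\min\{d-Cz,\omega\}\|\big\}.$$

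Here $X$ is a non-empty closed convex set, and $u$ and $\omega$ are fixed vectors. If a quadratic model with Hessian $W$ has gradient $g$ at $w$, then it has gradient $g+Ws$ at $w+s$. The next lemma compares the residuals at these two points.

**Lemma 3.2** *Let $w,g,s\in\mathbb R^n$ and $W=H+\sigma I$, where $\|H\|\le M$ and $\sigma\ge0$. Then*

$$\pi_X(w,g)\le\pi_X(w+s,g+Ws)+(M+\max\{1,\sigma\})\|s\|, \tag{9}$$

$$\pi_{u,\omega}(w,g)\le\pi_{u,\omega}(w+s,g+Ws)+\max\{M+\sigma,\|C\|\}\|s\|. \tag{10}$$

*Proof:* The reflection $Q=2P_X-I$ across a closed convex set is non-expansive, and

$$\pi_X(z,g)=\tfrac12\|(z+g)-Q(z-g)\|.$$

Thus the two residuals in (9) differ by at most

$$\tfrac12\|s+Ws\|+\tfrac12\|s-Ws\|\le\tfrac12\big(1+\sigma+|1-\sigma|+2M\big)\|s\|=(M+\max\{1,\sigma\})\|s\|.$$

In (10), the two terms that define the residual change by at most $\|Ws\|$ and $\|Cs\|$, respectively. □

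## 4 The practical Inexact Restoration method

The algorithms of this section are those of [7], with two requirements on the restoration removed (see Section 5). Their remaining parameters are $0<r_{\rm feas}<r<1$, $\alpha_\Phi\in(0,1-r)$, $\beta_c\ge0$, positive numbers $\alpha_R,\alpha_L,\tilde\alpha,\kappa_R,\kappa_T,\kappa_P$, an integer $K\ge0$, and $\theta_0\in(0,1)$.

### 4.1 Restoration module

**Algorithm 4.1.** Let $x^k\in\Omega$ be given.

**Step 1.** Take any $z^0\in\Omega$ with $\|h(z^0)\|\le\|h(x^k)\|$ and $\|z^0-x^k\|\le\beta_c\|h(x^k)\|$. Set $\ell\leftarrow0$.

**Step 2.** If $\|h(z^\ell)\|\le r\|h(x^k)\|$ or $\pi_\Omega(z^\ell,\nabla c(z^\ell))\le r_{\rm feas}\|h(x^k)\|$, return $y^k=z^\ell$.

**Step 3.** Compute $z^{\ell+1}$ by Algorithm 3.1 with $w=z^\ell$ and $F=c$. The accuracy condition and the acceptance test are, respectively,

$$\pi_\Omega(z,\nabla c(w)+Ws)\le\kappa_R\|s\|\qquad\text{and}\qquad c(z)\le c(w)-\alpha_R\|s\|^2. \tag{11}$$

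Increase $\ell$ by one and return to Step 2.

Let $t_R=M+2(L_c+\alpha_R)$ and

$$\kappa_c=\kappa_R+M+\max\{1,\bar\sigma(t_R)\},\qquad N_R=\frac{\kappa_c^2}{2\alpha_Rr_{\rm feas}^2},\qquad\beta=\beta_c+\frac{N_R\,r_{\rm feas}}{\kappa_c}. \tag{12}$$

**Lemma 4.1** *Under Assumption A1, Algorithm 4.1 takes at most $N_R$ steps, each with at most $\mathcal N(t_R)$ trials, and its output satisfies $\|y^k-x^k\|\le\beta\|h(x^k)\|$.*

*Proof:* If $h(x^k)=0$, then $z^0=x^k$ is returned at once. Otherwise, let $\delta=r_{\rm feas}\|h(x^k)\|/\kappa_c>0$. By Lemma 3.1, each step $s^\ell=z^{\ell+1}-z^\ell$ needs at most $\mathcal N(t_R)$ trials and has $\sigma\le\bar\sigma(t_R)$. A step is taken only if the test in Step 2 fails, so (9) and (11) give

$$\kappa_c\delta<\pi_\Omega(z^\ell,\nabla c(z^\ell))\le\kappa_c\|s^\ell\|.$$

Hence every step is longer than $\delta$. Summing the acceptance test over the first $j$ steps, we obtain

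$$j\delta^2\ \le\ \delta\sum_{\ell<j}\|s^\ell\|\ \le\ \sum_{\ell<j}\|s^\ell\|^2\ \le\ \frac{c(z^0)}{\alpha_R}\ \le\ \frac{\|h(x^k)\|^2}{2\alpha_R}\ =\ N_R\delta^2 . \tag{13}$$

Therefore $j\le N_R$ and $\|y^k-z^0\|\le N_R\delta$. Adding $\|z^0-x^k\|\le\beta_c\|h(x^k)\|$ completes the proof. □

### 4.2 Module for the optimization phase and the penalty parameter

**Algorithm 4.2.** Let $x^k,y^k\in\Omega$, $\lambda^k\in\Lambda$, and $\theta_k\in(0,1)$ be given.

**Step 1.** Choose $\lambda'\in\Lambda$. Run Algorithm 3.1 with $w=y^k$, $F=L(\cdot,\lambda')$, and the accuracy condition $\|J_h(y^k)s\|\le\kappa_T\|s\|^2$. To test a trial point $z$, choose $\lambda\in\Lambda$, possibly depending on $z$, and let $\theta$ be the largest number in $[0,\theta_k]$ such that

$$\Phi(y^k,\lambda,\theta)\le\Phi(x^k,\lambda^k,\theta)-\alpha_\Phi\|h(x^k)\|. \tag{14}$$

Accept $z$ if

$$L(z,\lambda)\le L(y^k,\lambda)-\alpha_L\|s\|^2 \tag{15}$$

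and

$$\Phi(z,\lambda,\theta)\le\Phi(x^k,\lambda^k,\theta)-\alpha_\Phi\|h(x^k)\|. \tag{16}$$

**Step 2.** Return the accepted triple $(z,\lambda,\theta)$ as $(x^{k+1},\lambda^{k+1},\theta_{k+1})$.

The constants associated with this module are

$$\begin{gathered}\bar\beta=C_f\beta+(1+r)\bar\lambda,\qquad\bar\theta=\min\Big\{\theta_0,\frac{1-r-\alpha_\Phi}{1+\bar\beta}\Big\},\qquad\kappa_h=\kappa_T+L_h,\\ \alpha=\max\Big\{\alpha_L,\frac{1-\bar\theta}{\bar\theta}\kappa_h\Big\},\qquad t_O=M+2(L_L+\alpha+2\bar\lambda\kappa_h).\end{gathered} \tag{17}$$

**Lemma 4.2** *Let Assumption A1 hold, and suppose that $\|h(y^k)\|\le r\|h(x^k)\|$, $\|y^k-x^k\|\le\beta\|h(x^k)\|$, and $\theta_k\ge\bar\theta$. Then Algorithm 4.2 makes at most $\mathcal N(t_O)$ trials, all with $\sigma\le\bar\sigma(t_O)$. Its output satisfies $\theta_{k+1}\in[\bar\theta,\theta_k]$, (5), and (6) for every $\gamma\ge\bar\beta$.*

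*Proof:* By (2) and the hypotheses, for every $\lambda\in\Lambda$,

$$L(y^k,\lambda)-L(x^k,\lambda^k)\le C_f\|y^k-x^k\|+\bar\lambda\big(\|h(y^k)\|+\|h(x^k)\|\big)\le\bar\beta\|h(x^k)\|. \tag{18}$$

Since $\bar\theta(1+\bar\beta)\le1-r-\alpha_\Phi$, it follows that

$$\Phi(y^k,\lambda,\bar\theta)-\Phi(x^k,\lambda^k,\bar\theta)\le\big[\bar\theta\bar\beta-(1-\bar\theta)(1-r)\big]\|h(x^k)\|\le-\alpha_\Phi\|h(x^k)\|.$$

So $\bar\theta$ satisfies (14). Hence, in every trial, $\theta$ is well defined and $\theta\ge\bar\theta$.

Consider a trial with $\sigma\ge t_O$. By (3) and the accuracy condition, $\|h(z)-h(y^k)\|\le\kappa_h\|s\|^2$. Lemma 3.1(a), with $a=\alpha+2\bar\lambda\kappa_h$, then gives

$$L(z,\lambda)-L(y^k,\lambda)=F(z)-F(y^k)+(\lambda-\lambda')^T\big(h(z)-h(y^k)\big)\le-\alpha\|s\|^2 .$$

This implies (15). As $\theta\ge\bar\theta$, it also implies

$$\Phi(z,\lambda,\theta)-\Phi(y^k,\lambda,\theta)\le\big[-\theta\alpha+(1-\theta)\kappa_h\big]\|s\|^2\le0,$$

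so (16) follows from (14). The trial is therefore accepted, and Lemma 3.1(b) applies. For the accepted triple, (5) is (16), and (6) follows by adding (15) and (18). □

### 4.3 The complete method

An iteration may begin with up to $K$ attempts at an SQP step. The accuracy of a trial point $z=y^k+s$ is then certified by multipliers $\nu^k$, $\mu^k$, and $\omega^k\ge0$ such that

$$\pi_{u^k,\omega^k}\big(z,\nabla f(y^k)+Ws\big)\le\kappa_P\|s\|,\qquad\text{where }\ u^k=J_h(y^k)^T\nu^k+A^T\mu^k+C^T\omega^k. \tag{19}$$

**Algorithm 4.3.** Let $x^0\in\Omega$ and $\lambda^0\in\Lambda$ be given. Set $k\leftarrow0$.

**Step 0.** *Acceleration.* Tentatively set $y^k=x^k$ and $\theta_{k+1}=\theta_k$, and make at most $K$ attempts. Each attempt chooses $W=H+\sigma I$ as in Step 1 of Algorithm 3.1 and proposes at most one point $x^{k+1}=z=y^k+s\in\Omega$, together with $\lambda^{k+1}\in\Lambda$, $\nu^k$, $\mu^k$, and $\omega^k\ge0$. If a proposal satisfies (19), (5), and (6) with $\tilde\alpha$ in place of $\gamma$, keep it and go to Step 3.

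**Step 1.** *Restoration.* Compute $y^k$ by Algorithm 4.1. If $\|h(y^k)\|>r\|h(x^k)\|$, stop and declare that the restoration failed.

**Step 2.** *Optimization.* Compute $x^{k+1}$, $\lambda^{k+1}$, and $\theta_{k+1}$ by Algorithm 4.2.

**Step 3.** Increase $k$ by one and return to Step 0.

*Remark.* In [7], the proposals of Step 0 come from the regularized SQP subproblem at $x^k$, and $\lambda^{k+1}$ is a point of $\Lambda$ nearest to $\nu^k$. The proof does not depend on these choices.

### 4.4 Global convergence and complexity

For $y\in\Omega$, let $S(y)=\{x\in\Omega\mid J_h(y)(x-y)=0\}$. We assume that the optimization phase meets one of two accuracy requirements.

**Assumption A2** *We have $K=0$, and every trial point accepted by Algorithm 4.2 satisfies $\pi_{S(y^k)}\big(z,\nabla_xL(y^k,\lambda')+Ws\big)\le\kappa_P\|s\|$.*

**Assumption A3** *Every trial point accepted by Algorithm 4.2 satisfies (19) for some $\nu^k$, $\mu^k$, and $\omega^k\ge0$.*

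The requirements on the trial points can always be met. Indeed, take a global minimizer of the model in (8), over $\Omega$ in the restoration and over $S(y^k)$ in the optimization phase. It satisfies (8) because the center is feasible, and its residuals vanish, for suitable multipliers, because the constraints are linear.

Call an iteration *completed* if it reaches Step 3. For such an iteration, we define the optimality residual $\rho_k$ and a constant $\kappa$ according to the assumption in force. Under Assumption A2,

$$\rho_k=\|P_{S(y^k)}(y^k-\nabla f(y^k))-y^k\|,\qquad\kappa=\kappa_P+M+\max\{1,\bar\sigma(t_O)\}.$$

Under Assumption A3,

$$\begin{gathered}\rho_k=\max\big\{\|\nabla f(y^k)+J_h(y^k)^T\nu^k+A^T\mu^k+C^T\omega^k\|,\ \|\min\{d-Cy^k,\omega^k\}\|\big\},\\ \kappa=\kappa_P+\max\{M+\bar\sigma(t_O),\|C\|\}.\end{gathered}$$

These residuals define two sequential optimality conditions [2]. A feasible point satisfies *L-AGP* if it is the limit of points of $\Omega$ along which the first residual tends to zero. It satisfies *AKKT* if it is the limit of points along which the second residual tends to zero, for some multipliers with $\omega^k\ge0$. An L-AGP point at which the constraint qualification called L-AGP-regularity holds is a KKT point [4], and so is an AKKT point at which AKKT-regularity holds [3]. These two facts are used only for the last sentence of the theorem.

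**Theorem 4.1** *Let Assumption A1 and one of Assumptions A2 and A3 hold. Put $\gamma=\bar\beta$ if $K=0$, and $\gamma=\max\{\bar\beta,\tilde\alpha\}$ otherwise. Given $\varepsilon_{\rm feas}>0$ and $\varepsilon_{\rm opt}>0$, let*

$$N=\frac{\bar h}{\varepsilon_{\rm feas}}+\frac{\kappa^2(2C_L+\gamma\bar h)}{\alpha_L\,\varepsilon_{\rm opt}^2}+1=O(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2}). \tag{20}$$

*(a) Within $N$ iterations, Algorithm 4.3 either computes $y^k\in\Omega$ such that*

$$\|h(y^k)\|\le\varepsilon_{\rm feas}\qquad\text{and}\qquad\rho_k\le\varepsilon_{\rm opt}, \tag{21}$$

*or declares that the restoration failed, at a point $y^k\in\Omega$ such that*

$$\|P_\Omega(y^k-\nabla c(y^k))-y^k\|\le\frac{r_{\rm feas}}{r}\|h(y^k)\|. \tag{22}$$

*(b) Let $N_O=\mathcal N(t_O)$, $N_R^h=N_R\,\mathcal N(t_R)$, and $K'=\min\{K,1\}$. Apart from $f(x^0)$ and $h(x^0)$, the numbers of evaluations of $f$, $\nabla f$, $h$, and $J_h$ needed in (a) are at most, respectively,*

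$$N(N_O+K+1),\qquad N(1+K'),\qquad N(N_R^h+N_O+K+1),\qquad N(N_R+1+K').$$

*(c) If the restoration never fails, then $\{x^k\}$ and $\{y^k\}$ have the same limit points. Each of them is feasible and satisfies L-AGP under Assumption A2, or AKKT under Assumption A3. It is a KKT point if the corresponding regularity condition holds there.*

*Proof:* By Lemmas 4.1 and 4.2 and induction, every iteration is finite and $\theta_k\ge\bar\theta$ for all $k$. Moreover, every completed iteration satisfies (5), (6), and

$$\|h(y^k)\|\le\|h(x^k)\|,\qquad\|y^k-x^k\|\le\beta\|h(x^k)\|,\qquad\sigma\le\bar\sigma(t_O), \tag{23}$$

where $\sigma$ is the value used to compute $x^{k+1}$. For a two-phase iteration, this follows from Step 1 and the two lemmas. For an accelerated iteration, it follows from Step 0, since $y^k=x^k$ and $\sigma\le\sigma_{\max}$.

The vector $J_h(y^k)^T\lambda'$ is orthogonal to $S(y^k)-y^k$, so adding it to a point does not change the projection of that point onto $S(y^k)$. Hence $\nabla_xL(y^k,\lambda')$ may be replaced by $\nabla f(y^k)$ in Assumption A2. Under either assumption, Lemma 3.2 with $w=y^k$ and $g=\nabla f(y^k)$ now gives $\rho_k\le\kappa\|x^{k+1}-y^k\|$. Applying Lemma 2.1 to the completed iterations, we obtain

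$$\sum_k\|h(y^k)\|\le\sum_k\|h(x^k)\|\le\bar h,\qquad\sum_k\rho_k^2\le\frac{\kappa^2(2C_L+\gamma\bar h)}{\alpha_L}. \tag{24}$$

(a) By (24), at most $N-1$ completed iterations violate (21). So one of the first $\lfloor N\rfloor$ iterations satisfies (21) or ends in failure. In the latter case $\|h(x^k)\|<\|h(y^k)\|/r$, and Algorithm 4.1 stopped by its second test. This gives (22).

(b) The values $f(x^k)$ and $h(x^k)$ are known when iteration $k$ starts. If $K>0$, Step 0 evaluates $\nabla f$ and $J_h$ at $x^k$, and $f$ and $h$ at no more than $K$ points. Step 1 evaluates $h$ at $z^0$ and at no more than $N_R^h$ trial points. It evaluates $J_h$ at no more than $N_R+1$ points $z^\ell$, the last of which is $y^k$. Step 2 evaluates $f$ and $\nabla f$ at $y^k$, and $f$ and $h$ at no more than $N_O$ trial points.

(c) By (24), $h(x^k)\to0$ and $\rho_k\to0$, and then $y^k-x^k\to0$ by (23). Thus the two sequences have the same limit points, and these are feasible. Along a convergent subsequence of $\{y^k\}$, the relation $\rho_k\to0$ is the definition of L-AGP or AKKT. The KKT assertion follows from the facts quoted before the theorem. □

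## 5 Comparison with the original statements

### 5.1 Algorithms and hypotheses

Every run of Algorithm 4.3 or 4.5 of [7] is a run of our Algorithm 4.3, with $K=0$ in the first case. Only two points need checking. First, the restoration of [7] requires

$$\lambda_{\min}(W)\ge1/M\qquad\text{and}\qquad\nabla c(w)^Ts+\tfrac12(1+1/\kappa_\varphi)\,s^TWs\le0, \tag{25}$$

where $\lambda_{\min}$ is the smallest eigenvalue and $\kappa_\varphi>1$. These conditions imply (8). Second, (14) is affine in $\theta$ and holds at $\theta=0$. Its largest solution in $[0,\theta_k]$ is therefore either $\theta_k$ or the value that gives equality, which is the rule [7, (47)–(48)].

Assumption A1 combines Assumptions A1 and A2 of [7]. Our Assumptions A2 and A3 are Assumptions A3 and A4 there, with $S^k$ understood as $S(y^k)$, the feasible set of the optimization subproblem. Accordingly, Theorem 4.1 covers Theorems 4.1 and 4.2 and Corollary 4.1 of [7] under Assumption A2, and Theorems 4.3 and 4.4 of [7] under Assumption A3. The alternatives [7, (71)] and [7, (72)] are both contained in (21), because $y^k=x^k$ in accelerated iterations.

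### 5.2 Iteration bounds

For the algorithms of [7], our bound $N$ does not exceed the bounds $N_{IR}$ and $N_A$ given there. In this comparison, the constant $\bar\theta$ of [7] is understood to be at most $\theta_0$, as [7, (3)] requires, and $C_h$ also bounds $\|J_h\|$, as it does in [7].

Suppose that some restoration step is taken. (Otherwise, Lemma 4.1 holds with $N_R=0$ and $\beta=\beta_c$, and these values can be used throughout.) Then (25) forces $M+\sigma_{\max}\ge\max\{M,1/M\}\ge1$, whence

$$1/M\le\kappa_c\le\kappa_R+M+\tau_2t_R+\sigma_{\max}\le3\tau_2(L_c+M+\alpha_R+\kappa_R)+\sigma_{\max}.$$

So our $N_R$ is at most that of [7, Lemma 4.3]. Taking a step also requires

$$r_{\rm feas}\|h(x^k)\|<\|\nabla c(z^\ell)\|\le C_h\|h(x^k)\|.$$

Therefore $\beta\le\beta_c+N_RMC_h$, which is at most the constant in [7, (41)].

The constants $\bar\beta$, $1/\bar\theta$, and $\bar\sigma(t_O)$ are the same non-decreasing functions of $\beta$ as their counterparts in [7]. Hence our $\kappa$ is at most [7, (63)] or [7, (68)], as appropriate. Our $\bar h$ is at most [7, (23)], and our proof allows it to be replaced by any upper bound on $\sum_k\|h(x^k)\|$. Finally, $\gamma\le\tilde\alpha$ for the value of $\tilde\alpha$ in [7, Theorem 4.4]. This proves the claim.

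The gain is visible in the dependence on $r_{\rm feas}$. For $K=0$ and all other data fixed, the explicit constants of [7] give $O(r_{\rm feas}^{-2}\varepsilon_{\rm feas}^{-1}+r_{\rm feas}^{-8}\varepsilon_{\rm opt}^{-2})$, whereas (20) gives $O(\varepsilon_{\rm feas}^{-1}+r_{\rm feas}^{-3}\varepsilon_{\rm opt}^{-2})$.

### 5.3 Evaluation counts

The per-iteration factors in Theorem 4.1(b) correct those printed in [7] in three ways. They include the evaluations of $f(y^k)$, $h(z^0)$, and $J_h$ at the inner restoration iterates. Their logarithms are rounded up and truncated at zero. They also use $L_L$ in the trial count of the optimization phase, where [7, (59)] has $L_c$.

Some correction is unavoidable. Take $f=0$, $h(x)=x$, $\Omega=[-1,1]$, $\Lambda=\{0\}$, $x^0=z^0=1$, $H=M=1$, and $\alpha_R\le1/2$. Start every loop with $\sigma=\sigma_{\min}=\sigma_{\max}$ and solve the subproblems exactly. Every restoration trial is accepted, and $z^{\ell+1}=\sigma z^\ell/(1+\sigma)$. Computing $y^0$ thus takes at least $\sigma\log(1/r)$ Jacobian evaluations. However, with $C_f=C_L=\bar\lambda=0$, the printed Jacobian bound $2N_{IR}+1$ does not depend on $\sigma$. The printed factors for $f$ and $h$ even become negative for large $\sigma$.

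For any fixed run, the printed counts are nevertheless recovered at small tolerances. Let $a_k=\|h(y^k)\|+\rho_k^2$ and $\varepsilon=\min\{\varepsilon_{\rm feas},\varepsilon_{\rm opt}^2\}$. A completed iteration that violates (21) has $a_k>\varepsilon$. By (24) and dominated convergence,

$$\varepsilon\,\#\{k\mid a_k>\varepsilon\}\le\sum_k\min\{a_k,\varepsilon\}\to0\qquad\text{as }\varepsilon\to0 .$$

The total work is therefore $o(\varepsilon_{\rm feas}^{-1}+\varepsilon_{\rm opt}^{-2})$. In particular, each printed count in which $\varepsilon_{\rm feas}^{-1}$ and $\varepsilon_{\rm opt}^{-2}$ have positive coefficients holds once $\varepsilon$ is below a threshold that depends on the run.

## 6 Final remarks

The convergence and complexity results for the method of [7] all follow from the sums in (24). Several parts of the earlier analysis are not needed to reach them: the one-dimensional minimization argument for the restoration distance, the conversion between steps measured from $x^k$ and from $y^k$, the error terms caused by changes in the penalty parameter, and the separate treatment of the accelerated method.

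The proof also shows that the conditions (25) can be replaced by the plain model decrease (8). The restoration may therefore use singular or indefinite models, and the parameter $\kappa_\varphi$ can be dropped. The lower bound on the penalty parameter serves only to bound the regularization in the optimization phase. We have not studied whether the added freedom in the restoration improves practical performance.
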